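\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\lin}[1]{\mathcal{L}(#1)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ctrl}{\mathcal{U}}
\DeclareMathOperator{\range}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Reachable states under compact perturbations]{Reachable states under compact perturbations: a short proof of the Duprez--Olive theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a linear system on complex Hilbert spaces, with an admissible control operator, which is exactly controllable in time $T_0$.
Duprez and Olive proved that, after a compact perturbation of the generator, the states reachable in any time $T>T_0$ are those orthogonal to a finite dimensional space of unobservable generalized eigenvectors of the adjoint.
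We give a short proof of this theorem which uses no observability inequality.
The Duhamel formula shows that these reachable spaces have finite codimension.
One of them is therefore the smallest, and the smallest one is invariant under the semigroup.
\end{abstract}

\maketitle

\section{Introduction and main results}

This note is concerned with the states that an exactly controllable linear system can still reach once its generator has been compactly perturbed.
Questions of this kind are usually treated by the compactness-uniqueness method, which goes back to \cite{RT74} and became a standard tool of control theory with \cite{L88,BLR92}.
Its abstract form is due to Duprez and Olive \cite{DO18}, who described the reachable states completely in terms of the Fattorini--Hautus test \cite{F66}.
Our purpose is to prove their theorem, with the same assumptions and the same conclusion, by a simpler argument.

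The proof in \cite{DO18} is carried out on the adjoint system, by means of an observability inequality and the Peetre lemma \cite{P61}.
It has two technical parts.
The first is a convolution estimate for the unbounded observation operator, obtained through Yosida approximations \cite[Appendix A]{DO18}.
The second shows that the unobservable data lie in the domain of the adjoint generator, through the convergence of difference quotients in an auxiliary resolvent norm \cite[Lemma 2.6]{DO18}.
The recent accounts \cite[Section 4.2]{HO26} and \cite[Section 1.3]{O26} also present the method through observability inequalities.
We work with the reachable spaces instead, and both technical parts disappear.
The first is replaced by the Duhamel identity \eqref{comparison} and the second by the inclusions \eqref{invariance}.

The ingredients have precedents.
That a monotone family of finite dimensional spaces of invisible solutions must be constant on some interval has been exploited for particular equations.
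See \cite[Section 4.3]{GL17}, where this form of the compactness-uniqueness argument is attributed to Burq and G\'erard \cite{BG02}, and also \cite{CN21}.
Reachable spaces of finite codimension are studied in \cite{LLZ18}, and sums of a surjective and a compact operator are used for control purposes in \cite[Lemma 3.5]{DN22}.
We check compactness by dominated convergence, as is done on the adjoint side in \cite[Lemma 2.3]{DO18}.
The closest recent result is \cite[Theorem 2.1]{O26}.
There Olive describes, in Banach spaces and also without observability inequalities, the null controllable states (rather than the reachable ones) of systems that are null controllable up to finite dimensional spaces.%
\footnote{This comparison rests on the statement and the announced method of that theorem. Some steps of Lemma \ref{lem smallest} may overlap with \cite[Section 3.2]{O26}, and we claim no priority for them.}
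What we contribute is a combination of these ideas that gives the whole theorem of \cite{DO18} in about a page.

We now fix the framework, for which we refer to \cite[Chapters 2 and 4]{TW09}.
Let $H$ and $U$ be complex Hilbert spaces and set $\ctrl=L^2(0,+\infty;U)$.
Let $A$ generate a $C_0$-semigroup $(S(t))_{t\geq 0}$ on $H$, so that $A^*$ generates the $C_0$-semigroup $(S(t)^*)_{t \geq 0}$.
Let $X=D(A^*)'$ be the dual of $D(A^*)$ with pivot $H$.
As usual, $S(t)$ is extended to $X$, and $A$ is extended to an element of $\lin{H,X}$ by $\langle Ay,z\rangle=\langle y,A^*z\rangle$.
For $B\in\lin{U,X}$, the input maps of $(A,B)$ are
\begin{equation}\label{input map}
\Phi_Tu=\int_0^T S(T-s)Bu(s)\,ds, \qquad u\in\ctrl,\quad T\geq 0.
\end{equation}
The operator $B$ is \emph{admissible} for $A$ if these maps take their values in $H$.
They then belong to $\lin{\ctrl,H}$, and $\range\Phi_T$ is the space of \emph{reachable states} in time $T$.
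The pair $(A,B)$ is \emph{exactly} (resp.\ \emph{approximately}) \emph{controllable} in time $T$ if this space is equal to $H$ (resp.\ dense in $H$).

Besides elementary facts on semigroups and Hilbert spaces, we use two textbook results.
\begin{itemize}
\item
\emph{The Duhamel formula} \cite[Sections 4.1 and 4.2]{TW09}.
If $f\in L^2(0,T;X)$ and $y\in C^0([0,T];H)\cap H^1(0,T;X)$ solves $y'=Ay+f$, $y(0)=0$, then $y(T)=\int_0^T S(T-s)f(s)\,ds$.
If $B$ is admissible and $u \in \ctrl$, then $y(t)=\Phi_tu$ is such a solution, with $f=Bu$.
\item
\emph{The Fredholm alternative} \cite[Theorem 6.6]{B11}.
If $C\in\lin{H}$ is compact, then the range of $\Id+C$ is closed and of finite codimension.
\end{itemize}

Finally, we set
$$\sigma_F=\{\lambda\in\C \ :\ \ker(\lambda-A^*)\cap\ker B^*\neq\{0\}\},$$
and we denote the spaces of unobservable generalized eigenvectors by
$$E_\lambda=\Big\{z\in\bigcup_{m\geq 1}\ker(\lambda-A^*)^m \ :\ B^*(\lambda-A^*)^jz=0 \text{ for all } j\geq 0\Big\},\qquad \lambda\in\C.$$
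The pair $(A,B)$ satisfies the \emph{Fattorini--Hautus test} if $\sigma_F=\emptyset$.
The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 1.2]{DO18}}]\label{thm main}
Let $H,U$ be complex Hilbert spaces, let $A_0$ generate a $C_0$-semigroup on $H$, and let $B\in\lin{U,D(A_0^*)'}$ be admissible for $A_0$.
Suppose that:
\begin{enumerate}[(i)]
\item\label{hyp exact} $(A_0,B)$ is exactly controllable in some time $T_0>0$;
\item\label{hyp compact} $A=A_0+K$ and $D(A)=D(A_0)$, where $K\in\lin{H}$ is compact.
\end{enumerate}
Let $\Phi_T$, $\sigma_F$ and $E_\lambda$ be associated with $(A,B)$.
Then $B$ is admissible for $A$, the set $\sigma_F$ is finite, every $E_\lambda$ has finite dimension, and
\begin{equation}\label{formula}
\range\Phi_T=\Big(\bigoplus_{\lambda\in\sigma_F}E_\lambda\Big)^{\perp},\qquad \forall T>T_0.
\end{equation}
\end{theorem}

The two other perturbation results of Duprez and Olive come out of the same proof.

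\begin{corollary}[{\cite[Theorem 1.1 and Corollary 1.3]{DO18}}]\label{cor}
Under the assumptions of Theorem \ref{thm main}:
\begin{enumerate}[(a)]
\item\label{cor a} if $(A,B)$ is approximately controllable in time $T_0$, it is exactly controllable in time $T_0$ (here the spaces may also be real);
\item\label{cor b} if $(A,B)$ satisfies the Fattorini--Hautus test, it is exactly controllable in every time $T>T_0$.
\end{enumerate}
\end{corollary}

Section \ref{sect proofs} contains the proofs.
Section \ref{sect example} shows on an example that \eqref{formula} can fail at $T=T_0$.
In Section \ref{sect comments} we also recover \cite[Theorem 4.1]{DO18}, in which \ref{hyp exact} and \ref{hyp compact} are replaced by an observability inequality with a compact remainder.

\section{Proofs of the results}\label{sect proofs}

For any pair $(A,B)$ with $B$ admissible, we write $R_T=\range\Phi_T$.
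One can wait for a time $t$ either before or after applying a control $u$ of duration $T$.
By \eqref{input map}, the state reached is $\Phi_Tu$ in the first case and $S(t)\Phi_Tu$ in the second.
Hence, for all $T,t\geq 0$,
\begin{equation}\label{wait}
\norm{\Phi_T}\leq\norm{\Phi_{T+t}},\qquad R_T\subset R_{T+t},\qquad S(t)R_T\subset R_{T+t}.
\end{equation}
Note also that a subspace containing a closed subspace $M$ of finite codimension is itself closed and of finite codimension, being the sum of $M$ and of a subspace of the finite dimensional space $M^\perp$.

\begin{lemma}\label{lem codim}
Under the assumptions of Theorem \ref{thm main}, with real or complex spaces, $B$ is admissible for $A$, and $R_{T_0}$ is closed and of finite codimension.
\end{lemma}

\begin{proof}
Since $K$ is bounded, $A$ generates a $C_0$-semigroup $(S(t))_{t \geq 0}$, the operators $A$ and $A_0$ define the same space $X$, and their extensions to $H$ differ by $K$.
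Let $\Psi_t$ be the input maps of $(A_0,B)$.
For $u\in\ctrl$, the function $y(t)=\Psi_tu$ solves $y'=A_0y+Bu=Ay+(Bu-Ky)$.
The Duhamel formula for $A$ thus gives
\begin{equation}\label{comparison}
\Phi_Tu-\Psi_Tu=\int_0^T S(T-s)K\Psi_su\,ds.
\end{equation}
The integrand is continuous with values in $H$, so $B$ is admissible for $A$.

Let $u_n\to 0$ weakly in $\ctrl$.
As $K$ is compact, $K\Psi_su_n\to 0$ strongly for each $s \in [0,T]$, and $\norm{\Psi_s}\leq\norm{\Psi_T}$ by \eqref{wait}.
By dominated convergence in \eqref{comparison}, $(\Phi_T-\Psi_T)u_n\to 0$ strongly.
Thus $\Phi_T-\Psi_T$ is compact.

By \ref{hyp exact}, $\Psi_{T_0}$ is a bounded surjection between Hilbert spaces, so it has a bounded right inverse $\Gamma$.
Then $R_{T_0}$ contains the range of
$$\Phi_{T_0}\Gamma=\Id+(\Phi_{T_0}-\Psi_{T_0})\Gamma,$$
which is closed and of finite codimension by the Fredholm alternative.
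\end{proof}

The second lemma no longer involves a perturbation.

\begin{lemma}\label{lem smallest}
Let $H,U$ be complex Hilbert spaces, let $A$ generate a $C_0$-semigroup on $H$, and let $B$ be admissible for $A$.
Suppose that $R_{T_0}$ is closed and of finite codimension for some $T_0>0$.
Then $\sigma_F$ is finite, every $E_\lambda$ has finite dimension, and \eqref{formula} holds.
\end{lemma}

\begin{proof}
By \eqref{wait}, the spaces $R_T$, $T>T_0$, are nested and contain $R_{T_0}$.
They are therefore closed, and their codimensions are bounded.
Choose $\tau>T_0$ for which the codimension is maximal.
Then $R_\tau$ is the smallest of them: $R_\tau\subset R_T$ for every $T>T_0$.
Consequently, by \eqref{wait} again,
\begin{equation}\label{invariance}
S(t)R_\tau\subset S(t)R_{\tau-t}\subset R_\tau,\qquad 0\leq t<\tau-T_0.
\end{equation}
By the semigroup law, $S(t)R_\tau\subset R_\tau$ for all $t\geq 0$.
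So $(S(t)^*)_{t\geq 0}$ restricts to a $C_0$-semigroup on the finite dimensional space $N=R_\tau^\perp$.
The generator of this restriction is densely defined, hence defined on all of $N$.
This means that $N\subset D(A^*)$ and $A^*N\subset N$.

It remains to compare $N$ with $E=\sum_{\lambda\in\C}E_\lambda$.
For $z\in D(A^*)$ and $T>0$, the function $t\mapsto B^*S(t)^*z$ is continuous and $\langle\Phi_Tu,z\rangle=\int_0^T\langle u(s),B^*S(T-s)^*z\rangle\,ds$.
Thus, for such $z$,
\begin{equation}\label{orth}
z\in R_T^\perp \iff B^*S(t)^*z=0 \ \text{ for all } t\in[0,T].
\end{equation}
Taking $T=\tau$ and $t=0$, we see that $B^*$ vanishes on $N$.
Now $N$ is spanned by generalized eigenvectors of the matrix $A^*|_N$.
If $z$ is one of them, with eigenvalue $\lambda$, then all the vectors $(\lambda-A^*)^jz$ lie in $N\subset\ker B^*$, so $z\in E_\lambda$.
Hence $N\subset E$.
Conversely, if $z\in E_\lambda$, then $B^*$ annihilates each term of the finite sum
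$$S(t)^*z=e^{\lambda t}\sum_{j\geq 0}\frac{t^j}{j!}(A^*-\lambda)^jz,$$
so $z\in R_T^\perp$ by \eqref{orth}.
Altogether,
$$E\subset R_T^\perp\subset N\subset E,\qquad \forall T>T_0.$$
Therefore $E$ has finite dimension and, $R_T$ being closed, $R_T=E^\perp$.

Finally, the sum defining $E$ is direct, as is any sum of generalized eigenspaces.
Moreover, $E_\lambda\neq\{0\}$ exactly when $\lambda\in\sigma_F$: the space $E_\lambda$ contains $\ker(\lambda-A^*)\cap\ker B^*$, and for $z \in E_\lambda\setminus\{0\}$ the last nonzero vector $(\lambda-A^*)^jz$ belongs to this intersection.
So $E=\bigoplus_{\lambda\in\sigma_F}E_\lambda$ and $\sigma_F$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main} and Corollary \ref{cor}]
Lemma \ref{lem codim} provides the assumptions of Lemma \ref{lem smallest}, which gives the theorem.
Item \ref{cor a} holds because $R_{T_0}$ is closed, and item \ref{cor b} is the case $\sigma_F=\emptyset$ of \eqref{formula}.
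\end{proof}

\section{An example}\label{sect example}

In \eqref{invariance} we need some room to the left of $\tau$, which is why the time $T_0$ itself is left out.
The following example shows that it has to be, even when $K$ has rank one.
For $\theta\in\{0,1\}$, consider
\begin{equation}\label{example}
\left\{\begin{array}{l}
y_t+y_x=0 \quad\text{for } x\in(0,1),\qquad y(t,0)=u_1(t),\\[2pt]
p'=\theta q+u_1,\qquad q'=u_2,
\end{array}\right.
\end{equation}
with state $(y,p,q)\in H=L^2(0,1)\times\C^2$ and control $(u_1,u_2)\in U=\C^2$.
The case $\theta=1$ corresponds to the generator
$$A_0(y,p,q)=(-y_x,q,0),\qquad D(A_0)=\{y\in H^1(0,1):y(0)=0\}\times\C^2,$$
and the case $\theta=0$ to $A=A_0+K$, where $K(y,p,q)=(0,-q,0)$.
In both cases the control operator is given by
$$B^*(z,a,b)=(z(0)+a,b) \quad\text{on}\quad D(A_0^*)=\{z\in H^1(0,1):z(1)=0\}\times\C^2.$$
Starting from zero, the state at time $T$ is given by $y(T,x)=u_1(T-x)$, with $u_1=0$ for negative times, and
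$$p(T)=\int_0^T\big(u_1(s)+\theta(T-s)u_2(s)\big)\,ds,\qquad q(T)=\int_0^Tu_2(s)\,ds.$$
In particular, $B$ is admissible.

Let $\theta=1$ and $T=1$.
The target for $y$ determines $u_1$.
Since the functions $1$ and $1-s$ are linearly independent, $u_2$ can then be chosen to give any values to $p(1)$ and $q(1)$.
So Theorem \ref{thm main} applies with $T_0=1$.

Let now $\theta=0$ and $T\geq 1$.
Then $y(T,\cdot)$ and $q(T)$ can be prescribed freely, and
$$p(T)=\int_0^1y(T,x)\,dx+\int_0^{T-1}u_1(s)\,ds.$$
For $T>1$ the last integral is free as well, so $R_T=H$, and $\sigma_F=\emptyset$ by \eqref{formula}.
However, $R_1$ is the hyperplane $\{p=\int_0^1y\,dx\}$.
Thus \eqref{formula} and item \ref{cor b} of Corollary \ref{cor} both fail at $T=T_0$.

\section{Additional comments}\label{sect comments}

Duprez and Olive also give a version of their theorem for a single system, which is suited to estimates obtained by the multiplier method.
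Lemma \ref{lem smallest} applies to it unchanged, and only its assumption has to be checked.
This could be done with the Peetre lemma, but a direct verification is short.

\begin{theorem}[{\cite[Theorem 4.1]{DO18}}]\label{thm remainder}
Let $H,U$ be complex Hilbert spaces, let $A$ generate a $C_0$-semigroup on $H$, and let $B\in\lin{U,D(A^*)'}$ be admissible for $A$.
Suppose that there are $T_0,\alpha>0$ and a compact operator $P$ from $H$ to a Banach space $V$ such that
\begin{equation}\label{weak obs}
\alpha\norm{z}_H^2\leq\norm{\Phi_{T_0}^*z}_{\ctrl}^2+\norm{Pz}_V^2,\qquad\forall z\in H.
\end{equation}
Then $\sigma_F$ is finite, every $E_\lambda$ has finite dimension, and \eqref{formula} holds.
In particular, the Fattorini--Hautus test implies exact controllability in every time $T>T_0$.
\end{theorem}

\begin{proof}
There is a finite dimensional subspace $F\subset H$ such that $\norm{Pz}^2\leq\frac{\alpha}{2}\norm{z}^2$ on $F^\perp$.
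Otherwise we could construct by induction an orthonormal sequence $(e_n)$ with $\norm{Pe_n}^2>\alpha/2$, whereas $Pe_n\to 0$ by compactness.

Let $\Pi$ be the orthogonal projection onto $F^\perp$, and let $G\in\lin{F^\perp}$ be the restriction of $\Pi\Phi_{T_0}\Phi_{T_0}^*$.
By \eqref{weak obs}, $\langle Gz,z\rangle\geq\frac{\alpha}{2}\norm{z}^2$ on $F^\perp$, so $G$ is invertible.
The operator $\Gamma=\Phi_{T_0}^*G^{-1}\Pi$ satisfies $\Pi\Phi_{T_0}\Gamma=\Pi$.
Hence $\Phi_{T_0}\Gamma-\Id$ takes its values in $F$, and it is compact.
By the Fredholm alternative, $R_{T_0}\supset\range(\Phi_{T_0}\Gamma)$ is closed and of finite codimension, and Lemma \ref{lem smallest} concludes the proof.
\end{proof}

\begin{remark}
In Section \ref{sect proofs}, the compactness of $K$ served only to obtain that of $\Phi_{T_0}-\Psi_{T_0}$.
The proof therefore also covers the extension noted in \cite[Remark 2.4]{DO18}, where $K$ is merely bounded and this difference is assumed to be compact.
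\end{remark}

\end{document}
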